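# How small can the batches be? Stability thresholds for the random Barzilai–Borwein step size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Barzilai–Borwein method; Mini batches; Variance reduction; Mean-square stability; Least squares

## Abstract

The random Barzilai–Borwein (RBB) rule estimates curvature from $b_2$ samples and then divides the resulting step size by $b_2$. It has been observed to diverge when $b_2$ is too small. We determine what "too small" means for mS2GD-RBB on quadratic finite sums with condition number $\kappa$, uniformly in the dimension and the number of samples. The smallest stable curvature batch is $(\frac12+o(1))\sqrt{\kappa\ln\kappa}$. If $b_1$ is the gradient batch size, the smallest stable product $b_1b_2$ is $\kappa^{4/3+o(1)}$, and the smallest stable sum $b_1+b_2$ is $\kappa^{2/3+o(1)}$. In particular, the published convergence theorem, which requires only $b_1b_2$ of order $\kappa$, is false. With exact gradients, we reduce stability in all dimensions to a scalar inequality and obtain three terms of the threshold.

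## 1. Introduction

Variance reduced methods, such as SVRG (Johnson and Zhang, 2013) and its mini-batch relative mS2GD (Konečný et al., 2016), converge linearly on strongly convex finite sums, but their step size must be tuned. Tan et al. (2016) computed it once per epoch by the method of Barzilai and Borwein (1988) (BB). Yang et al. (2018) computed it at every iteration from a fresh batch of $b_2$ samples, obtaining mS2GD-RBB.

In their rule, $b_2$ plays two roles. It sets the accuracy of the curvature estimate, and it damps the step, because the BB quotient is divided by $b_2$. Yang et al. (2018) report that small values of $b_2$ cause divergence. Yet their theorem allows any $b_2$, even $b_2=1$, once the gradient batch is large enough. How small can the two batches really be?

Earlier work does not answer this question. For deterministic BB on quadratics, Raydan (1993) proved convergence, Dai and Liao (2002) proved a linear rate, and Yang and Yuan (2026) found the sharp asymptotic rate. These results use exact curvature. Outside quadratics, BB can cycle (Burdakov et al., 2019), and no fixed damping factor works for all smooth convex functions (Malitsky and Mishchenko, 2023).

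For sampled curvature, Wang et al. (2023) build on the analysis of Yang et al. (2018). Yang et al. (2019) impose a condition that keeps every RBB step at most $1/L$, where $L$ is the smoothness constant, and Jin et al. (2026) obtain such a bound by clipping. For mS2GD-RBB, that bound requires $b_2\ge\kappa$. Exact mean-square thresholds are known for SGD with a constant step size (Mulayoff and Michaeli, 2023), where the dynamics on a quadratic are linear. The RBB dynamics are nonlinear and delayed.

Our contributions are the following:

- We prove that the smallest stable $b_2$ is $(\frac12+o(1))\sqrt{\kappa\ln\kappa}$. Above this threshold we obtain dimension-free linear convergence, although single steps can exceed $2/L$ by a factor of order $\sqrt{\kappa/\ln\kappa}$.
- We prove that the smallest stable values of $b_1b_2$ and $b_1+b_2$ are $\kappa^{4/3+o(1)}$ and $\kappa^{2/3+o(1)}$.
- With exact gradients, we show that one-dimensional problems are the worst case, and we give an explicit stability test valid for every $\kappa$.

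Section 2 states the problem and Section 3 the algorithm. Section 4 contains the theorems, and Section 5 gives a numerical example. Section 6 discusses the scope of the results, and Section 7 concludes. Proofs are in the Appendix.

## 2. Problem statement and background

Consider

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

**Assumption 1.** Each $f_i$ is quadratic, with Hessian $\mu I\preceq A_i\preceq LI$, where $0<\mu<L$.

Ridge regression is the standard example. Put $\kappa=L/\mu$. After scaling and translating, we assume that $\mu=1$, $L=\kappa$ and $F(w)=\frac12\|w\|_A^2$, where $A=\frac1n\sum_iA_i$ and $\|w\|_A^2=w^TAw$. We write $F_S$ and $A_S$ for averages over a subset $S$.

For a class containing these problems, Theorem 1 of Yang et al. (2018) asserts that $s$ epochs of length $m$ reduce the expected optimality gap by the factor $\varrho^s$, provided that $b_1b_2>4\kappa$ and

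$$\varrho=\frac{b_1b_2^2}{m(b_1b_2-4\kappa)}+\frac{2\kappa}{b_1b_2-4\kappa}<1.\tag{2}$$

## 3. The algorithm

### 3.1. mS2GD with random Barzilai–Borwein step size

The RBB step size for a batch $S_2$ of size $b_2$ is

$$\eta_k=\frac1{b_2}\cdot\frac{\|w_k-w_{k-1}\|^2}{(w_k-w_{k-1})^T(\nabla F_{S_2}(w_k)-\nabla F_{S_2}(w_{k-1}))}.\tag{3}$$

We write the method of Yang et al. (2018) with a single counter. All batches are independent, uniformly chosen subsets.

**Algorithm 1** (mS2GD-RBB). Given $m,b_1,b_2,\eta_0,w_0$, for $k=0,1,\dots$:

1. If $m$ divides $k$, set $\widetilde w=w_k$ and $\eta_k=\eta_0$. Otherwise draw $S_2$ and compute $\eta_k$ by (3).
2. Draw $S_1$ of size $b_1$ and set $G_k=\nabla F_{S_1}(w_k)-\nabla F_{S_1}(\widetilde w)+\nabla F(\widetilde w)$.
3. Set $w_{k+1}=w_k-\eta_kG_k$.

Under Assumption 1,

$$G_k=Aw_k+\xi_k,\qquad \xi_k=(A_{S_1}-A)(w_k-\widetilde w),$$

and (3) becomes

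$$\eta_k=\frac1Z,\qquad Z=\sum_{i\in S_2}u^TA_iu,\qquad u=\frac{G_{k-1}}{\|G_{k-1}\|}.\tag{4}$$

If $G_{k-1}=0$, we use a fixed unit vector $u$. Every RBB step lies in $[1/(b_2\kappa),1/b_2]$.

### 3.2. Stability

We restrict $\eta_0$ so that it cannot itself cause divergence.

**Assumption 2.** $1/(b_2\kappa)\le\eta_0\le1/\|A\|$.

**Definition 1.** Let $R_s(m)$ be the supremum of $\mathbb E F(w_{sm})/F(w_0)$ over all $d$, all $n\ge\max\{b_1,b_2\}$, all $w_0\ne0$, and all problems and $\eta_0$ satisfying Assumptions 1 and 2. The pair $(b_1,b_2)$ is *stable* if $R_s(m)\to0$ as $s\to\infty$ for every $m$. Stability of $b_2$ *with exact gradients* is defined in the same way, with $b_1=n$.

Since $R_{s+t}\le R_sR_t$, stability is equivalent to a linear convergence guarantee that, like (2), does not depend on $d$ or $n$.

## 4. Convergence analysis

We first collect standard facts about sampling.

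**Lemma 1.** *Let $S$ be a uniform subset of size $b$. Let $h_1,\dots,h_n\in[1,\kappa]$ have mean $h$, and put $Z=\sum_{i\in S}h_i$.*

*(i) For convex $\phi$, $\mathbb E\phi(Z)\le\mathbb E\phi(b+(\kappa-1)N)$, where $N\sim\mathrm{Bin}(b,\frac{h-1}{\kappa-1})$.*

*(ii) If $\nu=bh/\kappa\ge1$, then $\mathbb P(Z<\kappa)\le\nu e^{1-\nu}$.*

*(iii) For $p\ge2$ and any vector $v$, the error $\zeta=(A_S-A)v$ satisfies*

$$\mathbb E\|\zeta\|^2\le\frac\kappa b\|v\|_A^2,\qquad(\mathbb E\|\zeta\|^p)^{1/p}\le C_p\Big(\sqrt{\frac\kappa b}\,\|v\|_A+\frac\kappa b\|v\|\Big).$$

The first theorem gives sufficient conditions for stability.

**Theorem 1.** *For each $\epsilon\in(0,\frac12]$ there are $\kappa_0,\gamma>0$ with the following property. If $\kappa\ge\kappa_0$ and*

$$b_2\ge(\tfrac12+\epsilon)\sqrt{\kappa\ln\kappa},\qquad b_1b_2\ge\kappa^{4/3+\epsilon},\qquad b_1b_2^2\ge\kappa^{2+\epsilon},\tag{5}$$

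*then $(b_1,b_2)$ is stable. If also $b_2\le\kappa^2$, then for all $s$ and $m$,*

$$R_s(m)\le\kappa^3\exp\Big(-\gamma s\min\Big\{1,\frac m{b_2\kappa}\Big\}\Big).$$

For the converse, define the decreasing function

$$\Lambda(b)=\frac{\kappa}{eb}\,e^{-2b^2/\kappa}.$$

**Theorem 2.** *Fix $\epsilon>0$ and let $\kappa$ be sufficiently large. In each of the following cases there is an $m$ such that $R_s(m)\ge2^s$ for all $s$:*

*(a) $\Lambda(b_2)\ge1+\epsilon$, with any $b_1$ or with exact gradients;*

*(b) $b_1b_2\le10^{-4}\kappa^{4/3}$;*

*(c) $b_1b_2^4\le10^{-7}\kappa^3$.*

*In case (a), a one-dimensional ridge regression problem suffices, with any sufficiently large $m$. With exact gradients its iterates diverge almost surely.*

**Corollary 1.** *As $\kappa\to\infty$, the minima over stable pairs satisfy*

$$\min b_2=(\tfrac12+o(1))\sqrt{\kappa\ln\kappa},\qquad\min b_1b_2=\kappa^{4/3+o(1)},\qquad\min(b_1+b_2)=\kappa^{2/3+o(1)}.$$

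**Proof.** We have $\Lambda((\frac12-\epsilon)\sqrt{\kappa\ln\kappa})\to\infty$, so Theorem 2(a) gives the first lower bound. Theorem 2(b) and $b_1+b_2\ge2\sqrt{b_1b_2}$ give the others. For the upper bounds, apply Theorem 1, first with $b_1$ large and then with $b_1=b_2=\lceil\kappa^{2/3+\epsilon}\rceil$. □

With exact gradients the threshold can be located more precisely. Let $r_*$ be the supremum of $\mathbb E(1-h/Z)^2$ over all finite lists in Lemma 1, with $b=b_2$.

**Theorem 3.** *Let $\kappa>1$ be arbitrary. With exact gradients, $b_2$ is stable if $r_*<1$ and unstable if $r_*>1$. In particular, $b_2\ge2$ is stable whenever*

$$\Lambda(b_2)\,e^{3b_2/\kappa}\Big(1+\frac{2\kappa}{eb_2^2}\Big)<1-\frac1{2b_2}.\tag{6}$$

*As $\kappa\to\infty$, the smallest stable value $b_*$ satisfies*

$$\frac{4b_*^2}{\kappa}=\ln\kappa-\ln\ln\kappa+\ln4-2+o(1).\tag{7}$$

Three remarks explain these results.

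- The square root comes from the two roles of $b_2$. Steps are at most $1/b_2$, so only curvature above $2b_2$ is dangerous. Such curvature can be carried by a fraction of about $2b_2/\kappa$ of the samples, which a batch misses with probability about $e^{-2b_2^2/\kappa}$. A typical step gains only about $1/b_2$. The threshold balances these two quantities.
- Small steps do not ensure stability. For $b_1=1$ and $b_2=\lceil\kappa^{5/4}\rceil$, every RBB step is at most $\kappa^{-1/4}/L$. The proof of Theorem 2(b) still gives exponential growth with $m=2b_2$, where (2) predicts $\varrho\to\frac12$. A rare sample excites a stiff direction, the rule responds with tiny steps, and the error survives into the next snapshot.
- The argument for (2) replaces the step size by its upper bound inside a negative term. It also identifies the value at the last iterate with an average over the epoch. Theorem 2 shows that the statement itself fails.

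## 5. Numerical example

Take $\kappa=n=10^4$ and $f_i(w)=\frac12h_iw^2$, with 200 values $h_i=\kappa$ and all others equal to 1. Then $h=200.98$. A batch of size $b_2=40$ misses every large value with probability above $0.44$, and in that case $|1-h/Z|>4$. Hence $\mathbb E(1-h/Z)^2>7$.

For $b_1=5000$ and $m=200$, formula (2) gives $\varrho=3/8$. By (11) below, with $\eta_0=1/\kappa$, the expected gap after $s$ epochs is at least $(0.96\cdot7^{199})^s$ times the initial gap.

For the same $\kappa$ and exact gradients, (6) certifies every $b_2\ge136$, for all quadratic problems in all dimensions. Keeping every step below $2/L$ would require $b_2>5000$.

## 6. Discussion

The lower bounds apply to any class containing the quadratics. The upper bounds are proved for quadratics only. All of them concern worst-case stability, so particular data sets may tolerate much smaller batches. The constant $\kappa_0$ has not been optimized.

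The examples for Theorem 2(b) and (c) use particular epoch lengths, the last-iterate snapshot of Algorithm 1, and a dimension that grows with $s$. They rule out dimension-free guarantees valid for every $m$.

Our results also determine the exponent of the smallest stable $b_1$ in two regimes. It is $1$ when $b_2\sim C\sqrt{\kappa\ln\kappa}$ with $C>\frac12$. It is $\max\{0,\frac43-t\}$ when $b_2\sim\kappa^t$ with $t\ge\frac23$. For $\frac12<t<\frac23$ we show only that it lies between $\max\{\frac43-t,3-4t\}$ and $2-2t$. This gap, which is at most $1/9$, remains open and does not affect Corollary 1.

## 7. Conclusion

We determined how small the batches of mS2GD-RBB can be on quadratic finite sums. Because $b_2$ both averages the curvature and damps the step, it can be as small as $(\frac12+o(1))\sqrt{\kappa\ln\kappa}$, and no gradient batch compensates for a smaller value. When both batches are counted, $\kappa^{2/3+o(1)}$ samples per iteration are necessary and sufficient.

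## Appendix

From A.2 onward, $b=b_2$, $\tau=b^2/\kappa$, and $h=u^TAu$ for the direction $u$ in (4).

### A.1. Proof of Lemma 1

Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for the vector case). So we may assume independent draws.

Replacing each draw by a variable in $\{1,\kappa\}$ with the same mean again increases convex expectations, which gives (i).

Convexity also gives $\mathbb Ee^{-tZ/\kappa}\le\exp(-\nu(1-e^{-t}))$ for $t\ge0$. Markov's inequality with $t=\ln\nu$ gives (ii).

For (iii), note that $\|A_iv\|^2\le\kappa v^TA_iv$ and $\|(A_i-A)v\|\le\kappa\|v\|$. The first inequality gives the variance bound. For independent centered Euclidean vectors with $\|X_i\|\le M$, Pinelis (1994, Theorem 4.1) gives

$$\Big(\mathbb E\big\|\textstyle\sum_i X_i\big\|^p\Big)^{1/p}\le C_p\Big(\big(\sum_i\mathbb E\|X_i\|^2\big)^{1/2}+M\Big),$$

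and the second bound follows. □

### A.2. Proof of Theorem 1

We adapt the induction over eigenvalues of Raydan (1993) and Dai and Liao (2002). Only three levels are needed, and working with high moments makes the loss at each level a small power of $\kappa$.

If $b>\kappa^2$, replace $\kappa$ by $\sqrt b$. This preserves Assumptions 1 and 2 and condition (5). So assume $b\le\kappa^2$, and set

$$\delta=\frac\epsilon2,\qquad p=\Big\lceil\frac{40}\epsilon\Big\rceil,\qquad a=\frac\delta{4b\kappa},\qquad\theta=\min\Big\{\frac a{2p},\frac1m\Big\}.$$

Constants $C$ depend only on $\epsilon$, and $\kappa$ is large in terms of $\epsilon$. Fix a horizon $T$. For a random sequence $X$ define

$$[X]=\max_{k\le T}e^{\theta k}(\mathbb E\|X_k\|^p)^{1/p}.$$

This is finite because there are finitely many sample paths. Since $p\theta\le a/2$, induction on $k$ shows that, for deterministic $X_0$,

$$\mathbb E\|X_{k+1}\|^p\le(1-a)\mathbb E\|X_k\|^p+\mathbb E|Y_k|^p\ \ \text{for all }k\quad\Longrightarrow\quad[X]\le\|X_0\|+\Gamma[Y],\tag{8}$$

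where $\Gamma=(2/a)^{1/p}\le C\kappa^{3/p}$.

Put $\alpha_k=\sqrt{\kappa/b_1}\,\|w_k-\widetilde w\|_A$ and $\beta_k=(\kappa/b_1)\|w_k-\widetilde w\|$. By $\theta m\le1$ and Lemma 1(iii),

$$[\alpha]\le4\sqrt{\kappa/b_1}\,[A^{1/2}w],\qquad[\beta]\le4(\kappa/b_1)[w],\qquad[\xi]\le C([\alpha]+[\beta]).\tag{9}$$

Let $\mathcal F_k$ be the history before the batches of step $k$ are drawn. We write $x\lesssim_jy$ for $x\le C\Gamma^j\ln\kappa\,(y+\kappa\|w_0\|)$.

**Step 1: eigenvalues at most $(2-\delta)b$.** Split these eigenvalues of $A$ into $O(\ln\kappa)$ groups, each contained in some $[\ell,2\ell]$ with $1\le\ell\le\min\{2b,\kappa\}$. Let $P$ be the spectral projector of one group.

On this group $\eta_k\lambda\le2-\delta$ for every $k$, and $|1-t|\le1-\delta t/2$ on $[0,2-\delta]$. So $y=(I-\eta_kA)Pw_k$ satisfies $\|y\|\le(1-a_k)\|Pw_k\|$, where $a_k=\delta\eta_k\ell/2\in[2a,1]$. Apply the Taylor bound

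$$\|y+\zeta\|^p\le\|y\|^p+p\|y\|^{p-2}y^T\zeta+C(\|y\|^{p-2}\|\zeta\|^2+\|\zeta\|^p)$$

with $\zeta=-\eta_kP\xi_k$. Given $\mathcal F_k$ and $\eta_k$, this vector is centered. Therefore

$$\mathbb E(\|Pw_{k+1}\|^p\mid\mathcal F_k,\eta_k)\le(1-a_k)\|Pw_k\|^p+C\|Pw_k\|^{p-2}\eta_k^2\alpha_k^2+C\eta_k^p(\alpha_k+\beta_k)^p.$$

If $m\mid k$, then $\alpha_k=\beta_k=0$. Otherwise $\eta_k\le1/b$, so $\eta_k^2\le Ca_k/(b\ell)$. By Young's inequality, the middle term is at most $\frac{a_k}2\|Pw_k\|^p+C(\alpha_k/\sqrt{b\ell})^p$. Now (8) and $\ell\le2b$ give

$$[Pw]\le\|w_0\|+C\Gamma\Big(\frac{[\alpha]}{\sqrt{b\ell}}+\frac{[\beta]}b\Big).$$

Let $P_0$ be the sum of these projectors. Summing over the groups with weights $1$, $\sqrt{2\ell}$ and $2\ell$ gives

$$[P_0w]\lesssim_1\frac{[\alpha]}{\sqrt b}+\frac{[\beta]}b,\qquad[A^{1/2}P_0w]\lesssim_1\frac{[\alpha]}{\sqrt b}+\frac{\sqrt\kappa\,[\beta]}b,\qquad[AP_0w]\lesssim_1[\alpha]+[\beta].$$

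**Step 2: larger eigenvalues.** Let $P_1$ and $P_2$ be the spectral projectors for $((2-\delta)b,8pb]$ and $(8pb,\kappa]$. Write $(\ell,\ell']$ for either interval, $P$ for its projector, and $Q$ for the projector onto eigenvalues at most $\ell$. We claim that

$$b[Pw]\le\kappa\|w_0\|+C\Gamma([AQw]+[\xi]).\tag{10}$$

We may assume $P\ne0$. Then $b\le\ell<\|A\|\le\kappa$, so every step, including $\eta_0$, is at most $1/b$. There are three cases, determined by $\mathcal F_k$.

*Case 1: $m\mid k$.* Here $\|Pw_{k+1}\|\le(1-\eta_0\ell)\|Pw_k\|\le(1-a)\|Pw_k\|$.

*Case 2: $m\nmid k$ and $h\ge(1-\delta)\ell$.* Put $\nu=bh/\kappa$, so that $h\le\sqrt\kappa\,\nu$. Conditionally on $\mathcal F_k$, Lemma 1(ii) gives

$$h\,(2\ell'/b)^p\,\mathbb P(Z<\kappa)\le\sqrt\kappa\,(2\ell'/b)^p\,\nu^2e^{1-\nu}\le\tfrac1{16}.$$

For $P_1$, the last inequality holds because $2\ell'/b=16p$ and

$$\nu\ge(1-\delta)(2-\delta)(\tfrac12+\epsilon)^2\ln\kappa\ge(\tfrac12+\epsilon)\ln\kappa.$$

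For $P_2$, it holds because $2\ell'/b\le\sqrt\kappa$ and $\nu\ge p\ln\kappa$.

By Markov's inequality, it follows that $\mathbb P(\kappa\le Z\le2bh)\ge\frac14$. Hence $\ell\,\mathbb E(\eta_k\mathbf 1_{Z\ge\kappa})\ge1/(8h)$.

If $Z\ge\kappa$, then $\|Pw_{k+1}\|\le(1-\eta_k\ell)\|Pw_k\|+\eta_k\ell\,\|\xi_k\|/b$, and convexity gives

$$\|Pw_{k+1}\|^p\le(1-\eta_k\ell)\|Pw_k\|^p+(\|\xi_k\|/b)^p.$$

If $Z<\kappa$, then $\|Pw_{k+1}\|^p\le(2\ell'/b)^p\|Pw_k\|^p+(2\|\xi_k\|/b)^p$. The expected coefficient of $\|Pw_k\|^p$ is therefore at most $1-\frac1{8h}+\frac1{16h}\le1-a$.

*Case 3: $m\nmid k$ and $h<(1-\delta)\ell$.* Since $h\ge\ell(1-\|Qu\|^2)$, we have $\|Qu\|^2>\delta$. Thus

$$\|G_{k-1}\|\le\delta^{-1/2}(\|AQw_{k-1}\|+\|\xi_{k-1}\|).$$

We also have $b\|Pw_{k-1}\|\le\|Aw_{k-1}\|\le\|G_{k-1}\|+\|\xi_{k-1}\|$ and

$$G_k=G_{k-1}-\eta_{k-1}AG_{k-1}-\xi_{k-1}+\xi_k.$$

Substituting into $w_{k+1}=w_{k-1}-\eta_{k-1}G_{k-1}-\eta_kG_k$ yields

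$$b\|Pw_{k+1}\|\le(3+\eta_k\|Au\|)\|G_{k-1}\|+2\|\xi_{k-1}\|+\|\xi_k\|.$$

Because $\|A_{S_2}u\|^2\le\kappa Z/b$ and $Z\ge b$,

$$\eta_k\|Au\|\le\frac{\sqrt\kappa}b+\frac{\|(A_{S_2}-A)u\|}b.$$

The conditional $p$th moment of the right side is at most $C$, by Lemma 1(iii), $h\le8pb$ and $b^2\ge\kappa$.

Combining the three cases, with terms of index $-1$ read as zero,

$$\mathbb E\|Pw_{k+1}\|^p\le(1-a)\mathbb E\|Pw_k\|^p+Cb^{-p}\,\mathbb E(\|AQw_{k-1}\|+\|\xi_{k-1}\|+\|\xi_k\|)^p.$$

So (8) proves (10).

**Step 3: closing the estimate.** Step 1 and (10) give $b[P_1w]\lesssim_2[\alpha]+[\beta]$. Since $\|AP_1\|\le8pb$, a second use of (10) gives $b[P_2w]\lesssim_3[\alpha]+[\beta]$. Consequently,

$$[w]\lesssim_3\frac{[\alpha]}{\sqrt b}+\frac{[\beta]}b,\qquad[A^{1/2}w]\lesssim_3\frac{[\alpha]}{\sqrt b}+\frac{\sqrt\kappa}b([\alpha]+[\beta]).$$

Put $W=[A^{1/2}w]+\kappa^{1/6}[w]$. By (5) and (9),

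$$\frac{[\alpha]}{\sqrt b}\le4\kappa^{-1/6-\epsilon/2}W,\qquad\frac{\sqrt\kappa\,[\alpha]}b\le4\kappa^{-\epsilon/2}W,\qquad\frac{\sqrt\kappa\,[\beta]}b\le4\kappa^{-\epsilon}W.$$

As $C\Gamma^3\ln\kappa\le\kappa^{\epsilon/4}$, we obtain $W\le\kappa^{-\epsilon/4}W+\kappa^{7/6+\epsilon/4}\|w_0\|$. Hence $W\le\kappa^{3/2}\|w_0\|_A$ for every $T$. This gives $\mathbb EF(w_k)\le\kappa^3e^{-2\theta k}F(w_0)$, and taking $k=sm$ completes the proof. □

### A.3. Proof of Theorem 2(a)

In dimension one, the RBB steps are independent of each other and of the gradient batches. Conditionally on all the steps, the mean of $w_k$ is $w_0\prod_{j<k}(1-\eta_jh)$. With $r=\mathbb E(1-h/Z)^2$, Jensen's inequality gives

$$\mathbb EF(w_{sm})\ge\big((1-\eta_0h)^2r^{m-1}\big)^sF(w_0).\tag{11}$$

Take $\eta_0=1/\kappa$. It suffices to find a list with $h<\kappa$ and $\chi:=\mathbb E\ln|1-h/Z|>0$. Then $r>1$, so (11) proves the claim for large $m$. With exact gradients, the strong law of large numbers gives almost sure divergence for large $m$.

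Let a fraction $\pi=(h-1)/(\kappa-1)$ of the curvatures equal $\kappa$ and the rest equal 1, where

$$h=2b+\frac\kappa{b+1}.$$

This is ridge regression with features in $\{0,\sqrt{\kappa-1}\}$. We compute in the limit $n\to\infty$, where $Z=b+(\kappa-1)N$ with $N\sim\mathrm{Bin}(b,\pi)$. By continuity, $\chi>0$ persists for large finite $n$.

The hypothesis implies $b^2\le\kappa\ln\kappa$, so $\sqrt\kappa\le h\le(\frac12+o(1))\kappa$. For $N\ge1$ we have $h/Z\le h/(\kappa N)$. Moreover,

$$\mathbb E\frac{\mathbf 1_{N\ge1}}N\le\mathbb E\Big(\frac1{N+1}+\frac3{(N+1)(N+2)}\Big)\le\frac1{b\pi}+\frac3{(b\pi)^2}.$$

Using $\ln(1-t)\ge-t/(1-t)$ and $h/(\kappa\pi)\to1$, we find

$$b\chi\ge(1-\pi)^b\,b\ln\Big(1+\frac\kappa{b(b+1)}\Big)-\frac{1+o(1)}{1-h/\kappa}\Big(1+\frac3{b\pi}\Big).$$

It is enough to consider sequences $\kappa\to\infty$ along which $\tau$ is bounded or tends to infinity.

If $\tau$ is bounded, then $b\pi$ stays between positive constants. The first term tends to infinity and the second is bounded.

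If $\tau\to\infty$, then $b\pi=2\tau+1+o(1)$ and $b\pi^2\to0$. The first term is $(1+o(1))\,be^{-2\tau-1}/\tau=(1+o(1))\Lambda(b)$, and the second tends to 1.

In both cases $\chi>0$ eventually. □

### A.4. Proof of Theorem 2(b) and (c)

By part (a), we may assume $b>\sqrt\kappa$. Fix $s$.

**A common construction.** Let $H$ be a Euclidean space whose orthonormal basis consists of the words of length at most $sm$ in the letters $1,\dots,D$. Let $U_j$ prepend the letter $j$ and send words of maximal length to zero. These are the usual creation operators on a truncated Fock space. Put $U_0=I$. For $w=(z,x)\in H\times H$, define

$$f_{j,\pm}(w)=\tfrac12\|w\|^2+\tfrac c2\|z\pm U_j^Tx\|^2,\qquad0\le j\le D.$$

Assumption 1 holds if $1+2c\le\kappa$. Include each $f_{j,\pm}$ with $j\ge1$ once. Include each of the two *rare* functions $f_{0,\pm}$ exactly $\lfloor\pi D/(1-\pi)\rfloor$ times. We will choose $c\ge1$ and $\pi$ with $c\pi\le\frac12$. For large $D$,

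$$A=\mathrm{diag}(\lambda I,\ I+B),\qquad\lambda=1+c,\qquad0\preceq B\preceq c(\pi+1/D)I\preceq I,$$

and $B$ is diagonal in the word basis. Start with $z$ equal to the empty word and $x=0$.

As $D\to\infty$, the probability that some letter is drawn twice during the $s$ epochs tends to zero. The indicators of rare draws converge in law to independent Bernoulli($\pi$) variables. Since $R_s$ is a supremum, we may use these limiting probabilities and assume that no letter repeats.

Each iterate then involves only words in previously drawn letters, so $U_j^T$ annihilates both of its blocks when $j$ is new. Put $\sigma=c/\sqrt{b_1}\le\lambda$. If the gradient batch contains no rare function, direct calculation gives

$$G_k=\big(\lambda z_k,\ \ x_k+B\widetilde x+\sigma\|z_k-\widetilde z\|\,q_k\big),\tag{12}$$

where $q_k$ is a unit vector supported on words that begin with the new letters. For an RBB step it follows that

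$$\|x_{k+1}\|\le(1-\eta_k)\|x_k\|+\eta_k\sigma(2+\|z_k\|).\tag{13}$$

If the gradient batch contains exactly one rare function, (12) holds with some unit vector $q_k$ and the additional term $\frac c{b_1}(\pm(x_k-\widetilde x),\,x_k-\widetilde x)$.

Write $u=(u_z,u_x)$ in (4). Each new nonrare function has curvature $1+c\|u_z\|^2$ along $u$. Hence

$$\begin{aligned}\eta_k&=\frac1{b(1+c\|u_z\|^2)}&&\text{if }S_2\text{ contains no rare function},\\ \eta_k\lambda&\le\frac2{b\|u_z\|^2}&&\text{if at most half of }S_2\text{ is rare}.\end{aligned}\tag{14}$$

We show that an epoch can enlarge $\|\widetilde z\|$ while preserving the condition $\|\widetilde x\|\le\sigma\|\widetilde z\|$. This suffices because $F\ge\frac\lambda2\|z\|^2$, with equality at the start. By homogeneity take $\|\widetilde z\|=1$, and number the steps of the epoch from zero. The first step gives $\|x_1\|\le\sigma$.

**Part (b).** Choose

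$$c=200(b_1b)^{3/4},\qquad\pi=\frac1{2b_1b},\qquad m=2b,\qquad\eta_0=\frac1\lambda.$$

For large $\kappa$ we have $c\le\kappa/5$, $c\pi\le\frac12$, $\sigma\ge200$ and $b_1\le b^2$. Consider the following event:

1. The gradient batches of the epoch contain exactly one rare draw, at a step $k\ge m-b/200$.
2. The curvature batch of step $k$ contains no rare draw.
3. At least $b/2$ of the curvature batches of steps $2,\dots,k-1$ contain no rare draw, and no curvature batch of the epoch is more than half rare.

As $b\to\infty$, the probability of condition 1 tends to $1/(400e)$. Given condition 1, condition 2 has probability at least $1-b\pi\ge\frac12$, and the probability of condition 3 tends to 1. These limits are uniform in $b_1$. So the event has probability at least $10^{-4}$, independently in each epoch. Assume that it occurs.

For $1\le j\le k$ we have $z_j=0$, and (13) gives $\|x_j\|\le2\sigma$. By (14), $\eta_k=1/b$, and at least $b/2$ of $\eta_2,\dots,\eta_{k-1}$ equal $1/b$.

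The vectors $q_1,\dots,q_{k-1}$ are orthonormal and orthogonal to $\widetilde x$ and $B\widetilde x$. The coefficient of $q_j$ in $x_k$ has modulus at least $\sigma\eta_j(1-1/b)^{2b}\ge\sigma\eta_j/16$. Therefore $\|x_k-\widetilde x\|\ge\sigma/(23\sqrt b)$. The rare draw now produces

$$M:=\|z_{k+1}\|=\frac c{b_1b}\|x_k-\widetilde x\|\ge\frac{c^2}{23(b_1b)^{3/2}}\ge1600.$$

The first block of $G_k$ has norm $bM$, and the second has norm at most $bM+4\sigma$. So $\|x_{k+1}\|\le3\sigma+M$. Since $\sigma/b=200(b_1/b)^{1/4}\le200b^{1/4}$, the direction of $G_k$ has $\|u_z\|^{-2}=O(\sqrt b)$. By (14), the next step of the epoch, if there is one, satisfies $\eta_{k+1}\lambda\le\frac12$.

We claim that for $k<j\le m$,

$$M/4\le\|z_j\|\le M,\qquad\|x_j\|\le\sigma M/4.$$

While these bounds hold, the first block of $G_j$ has norm at least $\sigma M/4$, and the second has norm at most $3\sigma M/2$. So (14) gives $\eta_{j+1}\lambda\le74/b$. At most $b/200$ steps remain. Hence $\|z_j\|$ is nonincreasing and stays above $\frac12(1-\frac{74}{200})M>M/4$. By (13), $\|x_j\|$ stays below $3\sigma+M+\sigma(M+2)/200\le\sigma M/4$. This proves the claim by induction.

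With probability at least $10^{-4}$, the epoch thus preserves $\|\widetilde x\|\le\sigma\|\widetilde z\|$ and multiplies $\|\widetilde z\|$ by at least 400. Therefore $R_s(2b)\ge(10^{-4}\cdot400^2)^s\ge2^s$.

**Part (c).** Choose

$$c=\frac{\kappa-1}2,\qquad\pi=0,\qquad m=4,\qquad y=\frac\sigma{\lambda\sqrt c}\le\frac12,\qquad\eta_0=\frac{1-y}\lambda.$$

Then $z_1=y\widetilde z$. The direction of $G_0$ has $\|u_z\|^2\ge\frac15$, so $\eta_1\lambda\le\frac12$. Thus $z_2=y'\widetilde z$ for some $y'\in[y/2,y]$.

For $k=1,2$, the first block of $G_k$ has norm at most $\lambda y$. The second has norm at least $\sigma/2$, because $q_k$ is orthogonal to $x_k+B\widetilde x$. Hence $c\|u_z\|^2\le4$, and $\eta_2,\eta_3\ge1/(5b)$. The hypothesis gives $\lambda\ge10b$ and

$$\|z_4\|\ge\frac y2\Big(\frac\lambda{10b}\Big)^2\ge\frac{c^{3/2}}{200\,b^2\sqrt{b_1}}\ge3.$$

Also $\|z_k\|\le\|z_4\|$ for $k\le3$, so (13) gives

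$$\|x_4\|\le\sigma+\frac{3\sigma(2+\|z_4\|)}b\le\sigma\|z_4\|.$$

Therefore $R_s(4)\ge9^s$. □

### A.5. Proof of Theorem 3

If $r_*>1$, some list has $r>1$, and necessarily $h<\kappa$. Then (11) with $\eta_0=1/\kappa$ proves instability.

Suppose that $\rho=\sqrt{r_*}<1$, and put $\delta=(1-\rho)/12$. For any direction $u$, the function $\psi(\lambda)=(\mathbb E(1-\lambda/Z)^2)^{1/2}$ is convex, with $\psi(0)=1$ and $\psi(h)\le\rho$. It is Lipschitz with constant $(\mathbb EZ^{-2})^{1/2}\le2/h$. So for $1\le\lambda\le(1+\delta)^2h$,

$$\psi(\lambda)\le q:=\max\Big\{1-\frac{1-\rho}\kappa,\ \frac{1+\rho}2,\ 1-\frac1{b\kappa}\Big\}<1.$$

Cover $[1,\kappa]$ by $J$ consecutive intervals $[\ell,(1+\delta)\ell)$. Let $P$ be the spectral projector of one interval, and let $Q$ project onto eigenvalues below $\ell$. Here $G_{k+1}=(I-\eta_kA)G_k$.

If $m\mid k$ or $h\ge\ell/(1+\delta)$, then $\mathbb E(\|PG_{k+1}\|^2\mid\mathcal F_k)\le q\|PG_k\|^2$. Otherwise $\|Qu\|^2\ge\delta/2$, and $\|G_{k+1}\|\le\kappa^2\|G_{k-1}\|$. Thus

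$$\mathbb E\|PG_{k+1}\|^2\le q\,\mathbb E\|PG_k\|^2+\frac{2\kappa^4}\delta\,\mathbb E\|QG_{k-1}\|^2.$$

Induction over the intervals gives $\mathbb E\|G_k\|^2\le C(k+1)^Jq^k\|G_0\|^2$, where $C$, $J$ and $q$ depend only on $\kappa$ and $b$. This proves stability.

To prove (6), let $b\ge2$, $t=h/Z$ and $y=Z/(bh)$. Since $ty=1/b$,

$$(1-t)^2=\Big(1-\frac1b\Big)^2+\frac2b\Big(1-\frac1b\Big)(y-1)+(1-y)^2\,t\Big(t-2+\frac2b\Big).$$

The middle term has mean zero. The last term is positive only if $t>1$, and then $0<y<1$. So it is at most $\phi(Z):=t\,(t-2+2/b)_+$, which is convex in $Z$ and vanishes for $Z\ge\kappa$.

Put $x=h/b-2+2/b$. If $x\le0$, then $\mathbb E\phi(Z)=0$. Otherwise Lemma 1(i) gives

$$\mathbb E\phi(Z)\le e^{-b(h-1)/\kappa}\phi(b)\le e^{-2\tau+3b/\kappa}(2x+x^2)e^{-\tau x}\le\frac2b\Lambda(b)\,e^{3b/\kappa}\Big(1+\frac2{e\tau}\Big).$$

Hence (6) implies $r_*<1$.

Finally, where $\Lambda(b)$ lies between fixed positive constants, we have $\tau\to\infty$, $b/\kappa\to0$ and $\Lambda(b+1)/\Lambda(b)\to1$. So (6) and Theorem 2(a) give $\Lambda(b_*)\to1$. For $\tau=b_*^2/\kappa$ this reads $\tau e^{4\tau+2}=(1+o(1))\kappa$. Taking logarithms gives (7). □
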